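# Tracking the Best Expert: A Short Proof by Survival Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk (1999) obtained loss bounds for tracking the best expert by applying the Aggregating Algorithm to a "stochastic predictor" who moves at random among the experts. We give a short proof of the central bound, the one for loss-dependent switching. We let the stochastic predictor die at a rate determined by his loss, so that the task becomes to bound his probability of survival. At any trial spent with a wrong expert, he is at most $K$ times as likely to die as to move to the right one, for an explicit constant $K$. Each change of the right expert therefore costs a factor of at most $1+K$. This factor is exact in the worst case and improves Vovk's when there are more than two experts. The bounds for a random switching rate follow from one elementary integral.

**Keywords:** prediction with expert advice, tracking the best expert, Variable-Share algorithm, killed Markov chain

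## 1. Introduction

An adviser who is reliable this year may be useless next year. A learner with several advisers, or "experts", would therefore like to compete with any sequence of experts that does not change too often. Herbster and Warmuth (1995, 1998) gave two algorithms for this purpose. The overhead of Fixed-Share grows with the number of trials. Variable-Share requires bounded losses, but its overhead depends only on the number of experts and on the loss and number of switches of the comparison sequence.

Vovk (1999) showed that both algorithms are instances of the Aggregating Algorithm (AA) of Vovk (1990). He names Theorems 2–6 as the main technical results of his paper. Their difficulty is concentrated in Theorem 3, the bound for Variable-Share. Theorems 4 and 5 come from integrating the estimate behind it, and Theorems 2 and 6 need only the probability of a single path. Our purpose is to give a simpler proof of his Theorem 3, including the stronger form established in his Section 5.4. We also derive the other four theorems, and we assume none of his lemmas.

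The obstacle is that Variable-Share moves weight away from an expert only when that expert suffers loss. A prescribed sequence of experts may thus have weight zero. Herbster and Warmuth deal with this by following the weights after a switch until the old expert has accumulated a unit of loss; see also Cesa-Bianchi and Lugosi (2006, Section 5.2). Vovk obtains a sharper bound by a simultaneous induction for two modified predictors. His induction has four cases, and the hardest rests on a monotonicity claim checked by two differentiations. The proof below (Section 4.1) instead compares the probabilities of two disjoint events. Its only analytic ingredient is Bernoulli's inequality.

Several of the ideas are borrowed. The stochastic predictor and the reduction in Lemma 1 are Vovk's, and for two experts our inequality (10) is equivalent to a one-trial inequality inside his induction. Reading an exponential weight as a survival probability is standard in the theory of Feynman–Kac formulae (see, e.g., Del Moral, 2004). The closest argument we know is that of Blum and Burch (2000), who compare the weight lost during a segment with the weight shared during it. They analyse a different algorithm, in which these two amounts are proportional by design. Our observation is that Variable-Share itself satisfies a one-sided version of this proportionality, and that this yields the exact constant. Adamskiy et al. (2016) derive tracking bounds from exact bounds on intervals in the case of Fixed-Share.

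## 2. Aggregating algorithm

### 2.1. Protocol

A game consists of an outcome space $\Omega$, a prediction space $\mathcal G$, and a loss function $\lambda:\Omega\times\mathcal G\to[0,\infty]$. A probability space $(\Theta,\mathcal F,\mathbf P)$ carries the random choices of Stochastic Predictor (SP). At each trial $t=1,2,\dots$:

- SP announces a random prediction, that is, a whole measurable map $\xi_t:\Theta\to\mathcal G$.
- Learner announces $\gamma_t\in\mathcal G$.
- Reality announces $\omega_t\in\Omega$.

Throughout we fix one play of this game. The outcomes are then constants, while $\mathrm{Loss}_T(\mathrm{SP}):=\sum_{t\le T}\lambda(\omega_t,\xi_t)$ is a random variable.

### 2.2. Description of the AA

The AA has a parameter $\beta\in\,]0,1[$ and a substitution function $\Sigma$. The defining requirement on $\Sigma$ is that, for every probability distribution $Q$ on $\mathcal G$, the function $g(\omega)=\log_\beta\int\beta^{\lambda(\omega,\gamma)}Q(\mathrm d\gamma)$ is mapped to a prediction satisfying

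$$\lambda(\omega,\Sigma(g))\le c(\beta)\,g(\omega)\quad\text{for all }\omega. \tag{1}$$

Here $c(\beta)$ is the mixability constant of the game; any finite constant for which (1) holds will do. Put $a(\beta):=c(\beta)/\ln\frac1\beta$. At trial $t$ the AA predicts $\gamma_t:=\Sigma(g_t)$, where

$$g_t(\omega):=\log_\beta\frac{\mathbf E\,\beta^{\mathrm{Loss}_{t-1}(\mathrm{SP})+\lambda(\omega,\xi_t)}}{\mathbf E\,\beta^{\mathrm{Loss}_{t-1}(\mathrm{SP})}}. \tag{2}$$

We write $\mathrm{Loss}_T(\mathrm{AA}):=\sum_{t\le T}\lambda(\omega_t,\gamma_t)$.

### 2.3. Survival interpretation

For the analysis only, we make SP mortal. Whenever he suffers a loss $l$, he tosses a fresh coin and survives with probability $\beta^l$. We keep the notation $\mathbf P$ for the enlarged probability space. Let $A_t$ be the event that he survives trials $1,\dots,t$, so that $\mathbf P(A_0)=1$ and $\mathbf P(A_t)=\mathbf E\,\beta^{\mathrm{Loss}_t(\mathrm{SP})}$.

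**Lemma 1.** *If $\mathbf P(A_T)>0$, then*

$$\mathrm{Loss}_T(\mathrm{AA})\le a(\beta)\ln\frac1{\mathbf P(A_T)}.$$

**Proof:** By (1) and (2), $\lambda(\omega_t,\gamma_t)\le c(\beta)g_t(\omega_t)=a(\beta)\ln\bigl(\mathbf P(A_{t-1})/\mathbf P(A_t)\bigr)$. Sum over $t$. □

## 3. Tracking the best expert

There are $n\ge2$ experts, each of whom announces a prediction at the start of every trial. For a sequence $E=e_1,\dots,e_T$ of experts, $k$ denotes the number of $t<T$ with $e_t\ne e_{t+1}$, and $L$ denotes the total loss incurred by following $e_t$ at each trial $t$. The bounds below hold for all $T$ and $E$.

### 3.1. Fixed switching rate

Let $\alpha\in\,]0,1[$. The following is Vovk's Strategy 5. The AA applied to it is Variable-Share.

```
Strategy 1. Stochastic Predictor
  draws his first expert uniformly
  AT EVERY TRIAL:
     copies his current expert, suffering some loss l
     with probability 1 − (1 − α)^l moves to one of the
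       other n − 1 experts, drawn uniformly.
```

**Theorem 1.** *Suppose $\lambda\le1$, and put*

$$K:=\frac{(n-1)(1-\beta)}{\alpha\beta}.$$

*Under Strategy 1,*

$$\mathbf P(A_T)\ge\frac{\beta^L(1-\alpha)^L}{n\,(1+K)^k}, \tag{3}$$

*and the AA satisfies*

$$\mathrm{Loss}_T(\mathrm{AA})\le c(\beta)L+a(\beta)\left(\ln n+k\ln(1+K)+L\ln\frac1{1-\alpha}\right). \tag{4}$$

To compare this with Vovk's result, note that

$$1+K\le\frac{(n-1)(1-\beta+\alpha\beta)}{\alpha\beta}\le\frac{n-1}{\alpha\beta}. \tag{5}$$

Since $a(\beta)\ln\frac1\beta=c(\beta)$, inserting the last expression into (4) gives

$$\mathrm{Loss}_T(\mathrm{AA})\le c(\beta)(L+k)+a(\beta)\left(\ln n+k\ln(n-1)+k\ln\frac1\alpha+L\ln\frac1{1-\alpha}\right),$$

which is his Theorem 3. The middle expression in (5) gives the stronger form in his Section 5.4. The first inequality in (5) is strict for $n\ge3$.

**Remark 1.** For given $n$, $\alpha$ and $\beta$, no constant smaller than $K$ makes (3) valid for all $E$ and all expert losses in $[0,1]$. This is proved in Section 4.3.

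### 3.2. Random switching rate

SP may also draw $\alpha$ at random before the first trial. We consider this for Strategy 1 and for the following strategy, which corresponds to Fixed-Share.

```
Strategy 2. Stochastic Predictor
  draws his first expert uniformly
  AT EVERY TRIAL:
     copies his current expert
     with probability α moves to one of the
       other n − 1 experts, drawn uniformly.
```

Fix $\epsilon\in\,]0,1[$, and for $x,y\ge0$ put

$$R(x,y):=(x+\epsilon)\ln(x+y+1)+\ln\frac1{\epsilon\,\Gamma(x+\epsilon)}.$$

**Theorem 2** (Vovk, 1999, Theorems 4, 5 and 2). *Suppose $\lambda\le1$. If SP draws $\alpha$ with density $\epsilon\alpha^{\epsilon-1}$ and follows Strategy 1, then*

$$\mathrm{Loss}_T(\mathrm{AA})\le c(\beta)(L+k)+a(\beta)\bigl(\ln n+k\ln(n-1)+R(k,L)\bigr). \tag{6}$$

*If he uses the density $\epsilon(1-\alpha)^{\epsilon-1}$ instead, then*

$$\mathrm{Loss}_T(\mathrm{AA})\le c(\beta)(L+k)+a(\beta)\bigl(\ln n+k\ln(n-1)+R(L,k)\bigr). \tag{7}$$

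*If he uses the density $\epsilon\alpha^{\epsilon-1}$ and follows Strategy 2, then, even for unbounded $\lambda$,*

$$\mathrm{Loss}_T(\mathrm{AA})\le c(\beta)L+a(\beta)\bigl(\ln n+k\ln(n-1)+R(k,T-k-1)\bigr). \tag{8}$$

### 3.3. Fitting polynomials

Now let $\Omega=\mathcal G=[0,1]$ and $\lambda(\omega,\gamma)=(\omega-\gamma)^2$. Like Vovk, we use the fact that in this game (1) can be met with $\beta=e^{-2}$ and $c(\beta)=1$, so that $a(\beta)=\frac12$ (Haussler, Kivinen, & Warmuth, 1994). The experts are indexed by $i=0,1,\dots$. In Vovk's application expert $i$ predicts with a truncated least-squares polynomial of degree $i$, but the nature of the experts plays no part in the proof.

**Theorem 3** (Vovk, 1999, Theorem 6). *Let SP draw $\alpha$ with density $\epsilon\alpha^{\epsilon-1}$, start with expert $0$, and after each trial pass from his expert $i$ to $i+1$ with probability $\alpha$. If $e_1=0$ and $e_{t+1}-e_t\in\{0,1\}$ for all $t<T$, then the AA with $\beta=e^{-2}$ satisfies*

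$$\mathrm{Loss}_T(\mathrm{AA})\le L+\tfrac12R(k,T-k-1). \tag{9}$$

## 4. Proofs

### 4.1. Proof of Theorem 1

*One trial.* Let $0\le l\le1$. Bernoulli's inequality $x^l\le1+l(x-1)$, applied at $x=1/\beta$ and at $x=1-\alpha$, gives

$$\beta^{-l}-1\le\frac{l(1-\beta)}\beta=K\,\frac{\alpha l}{n-1}\le K\,\frac{1-(1-\alpha)^l}{n-1}.$$

Multiplying by $\beta^l$, we get

$$1-\beta^l\le K\,\beta^l\,\frac{1-(1-\alpha)^l}{n-1}. \tag{10}$$

In words: at any trial, SP is at most $K$ times as likely to die as to survive and move to any specified other expert.

*One segment.* Fix trials $r,\dots,s$ and an expert $e$ whose total loss on them is $M$. Condition on $A_{r-1}$. Say that SP is *searching* at trial $t\in\{r,\dots,s\}$ if he begins that trial alive and none of his experts at trials $r,\dots,t$ is $e$. Consider two events:

- $D$: he dies at a trial at which he is searching;
- $F$: he survives such a trial and moves to $e$ at its end.

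Either event ends the search, so they are disjoint and each occurs at no more than one trial. Apply (10) to the loss of expert $i\ne e$ at trial $t$, multiply by the probability that SP is searching at $t$ with current expert $i$, and sum over $t$ and $i$. This gives

$$\mathbf P(D)\le K\,\mathbf P(F)\le K\bigl(1-\mathbf P(D)\bigr),\qquad\text{so}\qquad 1-\mathbf P(D)\ge\frac1{1+K}.$$

The event $D$ fails exactly when SP survives the whole segment while searching, or begins some trial of the segment alive with expert $e$. Given the history up to the first such trial, he survives and keeps $e$ for the rest of the segment with probability at least $\beta^M(1-\alpha)^M$. Hence

$$\mathbf P(A_s\mid A_{r-1})\ge\frac{\beta^M(1-\alpha)^M}{1+K}. \tag{11}$$

*All segments.* Cut $1,\dots,T$ into the $k+1$ maximal segments on which $E$ is constant. On the first segment SP starts with $e_1$ with probability $1/n$, so there (11) also holds with $n$ in place of $1+K$. Multiplying over the segments gives (3), and Lemma 1 gives (4). □

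### 4.2. Proof of Theorems 2 and 3

**Lemma 2.** *For all $x,y\ge0$,*

$$\int_0^1\alpha^x(1-\alpha)^y\,\epsilon\alpha^{\epsilon-1}\,\mathrm d\alpha\ge e^{-R(x,y)}.$$

**Proof:** Substitute $\alpha=1-e^{-u}$. Since $ue^{-u}\le\alpha\le u$, we have $\alpha^x\ge u^xe^{-xu}$ and $\alpha^{\epsilon-1}\ge u^{\epsilon-1}$. The integral is therefore at least

$$\epsilon\int_0^\infty u^{x+\epsilon-1}e^{-(x+y+1)u}\,\mathrm du=\frac{\epsilon\,\Gamma(x+\epsilon)}{(x+y+1)^{x+\epsilon}}=e^{-R(x,y)}.\qquad\square$$

Under Strategy 1, inequalities (3) and (5) give

$$\mathbf P(A_T\mid\alpha)\ge\frac{\beta^{L+k}}{n(n-1)^k}\,\alpha^k(1-\alpha)^L.$$

Averaging over $\alpha$ by Lemma 2 and applying Lemma 1 proves (6). The same steps, after the change of variable $\alpha\mapsto1-\alpha$, prove (7).

For (8) we may assume $L<\infty$. The event that SP follows $E$ exactly and survives shows that

$$\mathbf P(A_T\mid\alpha)\ge\frac{\beta^{L}}{n(n-1)^k}\,\alpha^k(1-\alpha)^{T-k-1}.$$

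In the setting of Theorem 3, the same event gives $\mathbf P(A_T\mid\alpha)\ge\beta^L\alpha^k(1-\alpha)^{T-k-1}$. Lemmas 2 and 1 turn these two estimates into (8) and (9). □

### 4.3. Proof of Remark 1

Let $E$ consist of $k+1$ segments of length $m$. At trial $t$ give expert $e_t$ loss $0$ and all other experts loss $1$, so that $L=0$.

Within a segment, once SP has the right expert he neither dies nor moves. At each trial with a wrong expert he dies with probability $1-\beta$, and he survives and moves to the right expert with probability $\alpha\beta/(n-1)=(1-\beta)/K$. His search is unfinished at the end of the segment with probability at most $\beta^m$. So, as $m\to\infty$, a search succeeds with probability tending to $1/(1+K)$.

The right expert of one segment is a wrong expert of the next. Therefore

$$\lim_{m\to\infty}\mathbf P(A_T)=\left(\frac1n+\frac{n-1}{n(1+K)}\right)\frac1{(1+K)^k}\le\frac1{(1+K)^k}.$$

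If $0\le K'<K$ and $k$ is large, this limit is smaller than $1/\bigl(n(1+K')^k\bigr)$. Thus (3) fails with $K'$ in place of $K$. □

## 5. Further research

Remark 1 concerns the survival probability. It gives no lower bound on Learner's loss in a particular game, because (1) may be strict. It would be interesting to know in which games the cost $a(\beta)\ln(1+K)$ per switch is attained.

Our argument also uses the fact that SP can reach any expert in one move. If loss-dependent moves are restricted to the edges of a graph, the search may need several moves. One can then ask for the exact analogue of (11) in terms of the graph.
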